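# Efficient reuse of a test set cannot beat uniform convergence for halfspaces

Claude

*Autonomous unpublished manuscript*

## Abstract

A test set is often used to evaluate many classifiers, each chosen after the scores of the earlier ones are known. For halfspaces in dimension $d$, reporting the empirical error gives accuracy $\alpha$ with $O(d/\alpha^2)$ examples. Mechanisms based on differential privacy can evaluate any polynomial number of halfspaces with $\tilde O(\sqrt d/\alpha^3)$ examples, but they take exponential time. The known hardness results do not explain this gap, since their queries are decryption algorithms.

We show that the gap is inherent. Assuming that local pseudorandom generators with polynomial stretch exist, every efficient mechanism that evaluates $k$ adaptively chosen halfspaces to a sufficiently small error $\alpha$ needs
$$\Omega\left(\min\left\{d/\alpha^2,\ \sqrt k/\alpha\right\}\right)$$
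examples. So once $k\ge d^2/\alpha^2$, the empirical error is optimal among efficient mechanisms up to a constant factor. The bound holds even for conjunctions over $d^{\epsilon}$-sparse vectors, where $\tilde O(d^{\epsilon/2}/\alpha^3)$ examples suffice inefficiently. The main tool is an interactive fingerprinting attack in which $\Theta(1/\alpha^2)$ individuals share one bit of the query and are nevertheless traced separately.

## 1 Introduction

Labeled test data is expensive, and so it gets reused. An analyst trains a model, looks at its test error, adjusts the model and looks again. The later models depend on the test set, and their test errors may be misleading. Adaptive data analysis (Dwork et al., 2015; Hardt and Ullman, 2014) addresses this by placing a *mechanism* between the analyst and the data. The mechanism holds $n$ examples and must answer $k$ adaptively chosen queries about the underlying distribution, each to within $\alpha$.

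Suppose that the queries ask for the errors of halfspaces over $\{0,1\}^d$. Three mechanisms are available.

1. Report the empirical error. This is efficient and uses $O(d/\alpha^2)$ examples.
2. Add independent noise to the empirical error. This is efficient and uses $\tilde O(\sqrt k/\alpha^2)$ examples.
3. Run private multiplicative weights. This uses $\tilde O(\sqrt d\log k/\alpha^3)$ examples and exponential time. If every example has at most $s$ nonzero coordinates, $\sqrt d$ improves to $\sqrt{s\log d}$.

For *unrestricted* queries, efficient mechanisms need $\Omega(\sqrt k)$ examples (Steinke and Ullman, 2015). However, each hard query in that proof contains a list of ciphertexts and uses the data point as a decryption key. This leaves open whether the obstacle exists for the models that people actually evaluate.

> *Question 1:* Can an efficient mechanism exploit the fact that the queries are halfspaces, and use far fewer examples than both of the first two mechanisms?

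We give a negative answer, assuming local pseudorandom generators. Throughout, $k$ and $1/\alpha$ are at most polynomial in $d$.

- For $\alpha$ below a constant, efficient mechanisms need $\Omega(\min\{d/\alpha^2,\sqrt k/\alpha\})$ examples. This holds even for conjunctions over $d^\epsilon$-sparse vectors (Theorem 3.1).
- Under a specific conjecture about Goldreich's generator, the bound for halfspaces extends to every constant $\alpha<1/2$ (Theorem 3.2).

Together with the known upper bounds, this gives the following picture for $s$-sparse vectors, $d^\epsilon\le s\le d$.

| Regime | Examples, unbounded time | Examples, polynomial time |
|---|---|---|
| $k\ge d^2/\alpha^2$ | $\tilde O(\sqrt s/\alpha^3)$ | $\Theta(d/\alpha^2)$ |
| constant $\alpha$ | $\tilde O(\min\{\sqrt s,\sqrt k\})$ | $\Theta(\min\{d,\sqrt k\})$ |

When $\alpha\to0$ and $k\ll d^2/\alpha^2$, the upper and lower bounds differ by a factor of at most $\tilde O(1/\alpha)$. The bounds of Bassily et al. (2016) and Steinke and Ullman (2015) for unrestricted queries have the same gap, and we do not close it.

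### 1.1 Earlier attacks, their limitations, and our approach

Hardt and Ullman (2014) showed that, if one-way functions exist, no efficient mechanism answers $n^{3+o(1)}$ adaptive queries. Steinke and Ullman (2015) improved this to $O(n^2)$ queries, and rescaling their attack gives $n=\Omega(\sqrt k/\alpha)$. Their interactive fingerprinting codes build on Fiat and Tassa (2001) and Tardos (2008). The analyst keeps a score for each member of the population and stops using those whose scores grow large. Eventually the mechanism has no useful examples left. We keep this outline, including the identity between the expected total score and a derivative of the expected answer.

Later work treats analysts with no secret knowledge of the distribution (Nissim et al., 2023) and deterministic mechanisms (Cohen et al., 2026). Lyu and Talwar (2025) prove information-theoretic lower bounds, which cannot exceed the cost of the third mechanism. In the related setting of differential privacy, Ullman (2013) used local generators to make the hard queries constant-depth circuits, and Bun et al. (2014) obtained a $1/\alpha^2$ dependence by combining fingerprinting with reconstruction. To our knowledge, no computational lower bound was known for adaptively chosen halfspaces or conjunctions.

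There are two difficulties. First, a halfspace cannot run a decryption algorithm. Here we borrow from hardness of learning the encoding of bounded-arity constraints by halfspaces and conjunctions (Daniely et al., 2013; Daniely and Vardi, 2021). Each data point holds a seed of a local generator, and a query reads a constant number of its bits.

The second difficulty is more serious. The earlier attacks set the value of the query separately on every individual they trace, so the query class must shatter these individuals. For a class of VC dimension $d$, this limits the lower bound to $O(d/\alpha)$, however the queries are computed. To reach $d/\alpha^2$, we must trace about $d/\alpha^2$ individuals with queries described by $O(d)$ bits.

We therefore group the individuals into cells of size about $1/\alpha^2$. The query has one bit per cell, and this bit is correlated with the sum of the pseudorandom signs of the cell's members. We then divide the score of a cell among its members by a martingale decomposition. Individuals outside the sample receive zero in expectation, so the entire expected score goes to the sample.

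## 2 Background and notation

Let $X_{d,s}$ be the set of vectors in $\{0,1\}^d$ with at most $s$ ones. A *halfspace* is a function $x\mapsto\mathbf 1[\langle w,x\rangle>w_0]$. A *conjunction* is an AND of conditions $x_l=0$ or $x_l=1$. Every conjunction is a halfspace with weights in $\{-1,0,1\}$. We write $\operatorname{clip}(x)=\max\{-1,\min\{1,x\}\}$. This function is odd and $1$-Lipschitz.

### 2.1 Mechanisms

For a distribution $P$ on $X_{d,s}$ and a query $q:X_{d,s}\to\{0,1\}$, let $q(P)=\mathbb E_{x\sim P}\,q(x)$. A mechanism receives $n$ independent examples from $P$. An analyst then submits up to $k$ queries from a class $\mathcal Q$, and sees each answer before choosing the next query.

The mechanism is *$\alpha$-accurate for $k$ queries* if, for every $P$ and every analyst, with probability at least $2/3$ every query $q$ is answered within $\alpha$ of $q(P)$. It is *efficient* if it is implemented by randomized circuits of total size $\operatorname{poly}(d,n,k)$. It may keep a state, and it sees the full description of each query. Its answers need not be close to the empirical averages.

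If all labels are $0$, the error of the classifier $q$ is $q(P)$. Hence our lower bounds apply to estimating classification errors.

### 2.2 Local pseudorandom generators

A family $G:\{0,1\}^\lambda\to\{\pm1\}^{m(\lambda)}$ is *pseudorandom* if every polynomial-size circuit family has advantage $\lambda^{-\omega(1)}$ in distinguishing $G(z)$, for uniform $z$, from a uniform string. It has *locality* $K$ if each output depends on at most $K$ bits of the seed $z$.

**Conjecture 2.1 (local generators).** For some constants $K$ and $\mu>0$, there is a pseudorandom family of locality $K$ with $m(\lambda)=\lceil\lambda^{1+\mu}\rceil$.

This is a standard assumption; see, for example, Jain et al. (2021). Composing the generator with itself a constant number of times gives any polynomial output length, still with constant locality.

The usual candidate is due to Goldreich (2000). It applies a fixed predicate along the edges of an expanding hypergraph. Applebaum and Lovett (2018) proposed the predicate
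$$\text{XOR-MAJ}_K(u)=u_1\oplus\dots\oplus u_{\lfloor K/2\rfloor}\oplus\operatorname{MAJ}(u_{\lfloor K/2\rfloor+1},\dots,u_K).$$
The following stronger conjecture (see also Applebaum and Raykov, 2016) is needed only for Theorem 3.2.

**Conjecture 2.2 (XOR-MAJ generators).** There is $\gamma>0$ such that, for infinitely many $K$, some pseudorandom family has $\lfloor\lambda^{\gamma K}\rfloor$ outputs, each of which is $\text{XOR-MAJ}_K$ of $K$ distinct seed bits, written as a sign.

## 3 Lower bounds for efficient mechanisms

**Theorem 3.1 (main).** Assume Conjecture 2.1. For every $\epsilon\in(0,1)$ and $C\ge1$ there is $c>0$ with the following property. Let $\alpha=\alpha(d)$ and $k=k(d)$ satisfy $d^{-C}\le\alpha\le c$ and $1/c\le k\le d^C$. Then every efficient mechanism that is $\alpha$-accurate for $k$ conjunctions over $X_{d,d^\epsilon}$ uses
$$n\ge c\cdot\min\left\{\frac d{\alpha^2},\frac{\sqrt k}{\alpha}\right\}$$
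examples, for all large $d$.

**Theorem 3.2.** Assume Conjecture 2.2. For all constants $\epsilon\in(0,1)$ and $\alpha\in(0,1/2)$ there is $c>0$ with the following property. If $1/c\le k\le\operatorname{poly}(d)$, then every efficient mechanism that is $\alpha$-accurate for $k$ halfspaces over $X_{d,d^\epsilon}$ uses $n\ge c\min\{d,\sqrt k\}$ examples, for all large $d$.

We prove Theorem 3.1 here and Theorem 3.2 in Appendix A.

*Proof idea.* The population consists of $J\approx d/2$ cells with $R^2$ individuals each, where $R=\Theta(1/\alpha)$. In each round, individual $i$ has a new pseudorandom sign $y_i$. The analyst picks a secret number $\theta$ and publishes one sign $b_j$ per cell. The mean of $b_j$ is roughly $\theta/R$ times the sum of the signs in the cell. A constant number of conjunctions reveal the population average of $b_jy_i$, which is of order $\theta/R$.

An accurate mechanism must therefore respond to $\theta$. It can do so only by comparing the $b_j$ with the signs of the individuals in its sample. This raises their scores, and the analyst drops them from the sums. The sample is a small part of the population, so dropping it leaves the population average of order $\theta/R$. After $O(n^2/R^2)$ rounds, the mechanism can no longer estimate this average.

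### 3.1 A tracing game

We first isolate the information-theoretic part of the argument. The parameters are integers $J,T$, a power of two $R\ge1$, a dyadic rational $\theta_0\in(0,1)$, and $\delta\in(0,1)$. Set
$$N=JR^2,\qquad \beta=\frac2{1-\theta_0},\qquad\Gamma=\left\lceil\sqrt{40/\delta}\right\rceil,\qquad\tau=\frac{\Gamma\beta\sqrt T}{R}.$$
Partition $[N]$ into cells $I_1,\dots,I_J$ of size $R^2$. A set $S\subseteq[N]$ is fixed, and is unknown to the tracer. The tracer maintains a score for every individual, initially $0$, and a set $A$ of *active* individuals, initially $[N]$.

For $y\in\{\pm1\}^N$ define
$$h_j=\operatorname{clip}\Big(\frac1R\sum_{i\in A\cap I_j}y_i\Big).$$
Let $H_{j,i}$ be the average of $h_j$ when $y_1,\dots,y_i$ are kept and the later signs are replaced by independent uniform signs. For $i\in A\cap I_j$, put $\Delta_i=H_{j,i}-H_{j,i-1}$. For every $y$,
$$\sum_{i\in A\cap I_j}\Delta_i=h_j,\qquad \text{flipping } y_i \text{ negates }\Delta_i,\qquad|\Delta_i|\le\frac1R.\tag{1}$$
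The first claim holds because the sum telescopes and $H_{j,0}=0$. The other two hold because $H_{j,i-1}$ is the average of $H_{j,i}$ over the two values of $y_i$, and these two values of $H_{j,i}$ differ by at most $2/R$.

The game has $T$ rounds. The *past* consists of all the random variables of the earlier rounds. A round proceeds as follows.

1. Signs $y\in\{\pm1\}^N$ and a side message $\omega$ are drawn. We require only that, given the past, $\omega$ and $(y_i)_{i\in S}$, the signs outside $S$ are independent and uniform.
2. The tracer tosses a fair coin to choose between a *check* round and a *scoring* round. In a check round, $\theta$ is uniform in $\{\pm\theta_0\}$. In a scoring round, $\theta$ is uniform among the midpoints of the $2^J$ equal subintervals of $[-\theta_0,\theta_0]$.
3. The tracer draws independent signs $b_1,\dots,b_J$, where $b_j$ has mean $\theta h_j$.
4. The opponent replies with $a=f(\omega,b)\in[-1,1]$, where the function $f$ is determined by the past.
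5. In a scoring round, the score of each $i\in A\cap I_j$ increases by
$$\xi_i=\frac{2\theta_0\,a\,b_j\Delta_i}{1+\theta b_jh_j}.$$
In all other cases $\xi_i=0$. Individuals whose score is at least $\tau$ are removed from $A$.

By (1), $|\xi_i|\le\beta/R$. Each $H_{j,i}$ is an average over a binomial distribution, and all the sampling probabilities are dyadic. So the tracer can be implemented exactly in time polynomial in $N$, $T$ and the length of the replies.

**Lemma 3.3.** For all $\theta_0,\delta$ and $\rho>0$ there is $c_0>0$ with the following property. Suppose that each round is declared *accurate* or *inaccurate* when it ends. Suppose also that, in every round that starts with $|S\cup([N]\setminus A)|\le\delta N$,
$$\mathbb E[a\operatorname{sign}(\theta)\mid\text{past, check}]\ \ge\ \rho-2\Pr[\text{inaccurate}\mid\text{past, check}].\tag{2}$$
If $J,T\ge1/c_0$ and $|S|\le c_0\min\{N,R\sqrt T\}$, then the probability that all rounds are accurate is at most $1/10$.

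*Proof.* Fix a round and condition on its past. Given $y$ and $\theta$, the probability of $b$ is
$$\pi_\theta(b)=\prod_{j}\frac{1+\theta b_jh_j}2.$$

*Individuals outside $S$ gain nothing in expectation.* Let $i\in (A\cap I_j)\setminus S$, and consider a scoring round. Fix $\omega$, $\theta$ and all the signs except $y_i$. The denominator of $\xi_i$ cancels the $j$th factor of $\pi_\theta$, so
$$\sum_b\pi_\theta(b)\,\xi_i=\Delta_i\cdot\theta_0\sum_b f(\omega,b)\,b_j\prod_{j'\ne j}\frac{1+\theta b_{j'}h_{j'}}2 .$$
On the right, only $\Delta_i$ depends on $y_i$. Since $y_i$ is uniform, (1) gives
$$\mathbb E[\xi_i\mid\text{past}]=0\qquad\text{for all } i\notin S.\tag{3}$$

The score of such an individual is therefore a martingale, and its final value has second moment at most $T\beta^2/R^2$. A removed individual keeps a score of at least $\tau$. So each $i\notin S$ is removed with probability at most $1/\Gamma^2\le\delta/40$. By Markov's inequality,
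$$\Pr[\text{more than }\delta N/2\text{ individuals outside } S\text{ are ever removed}]\le1/20.\tag{4}$$

*The total score is a derivative.* Fix the past, $\omega$ and $y$, and let $g(\theta)=\sum_b\pi_\theta(b)f(\omega,b)$. By the first part of (1), in a scoring round,
$$\sum_b\pi_\theta(b)\sum_i\xi_i=2\theta_0\sum_b\pi_\theta(b)f(\omega,b)\sum_j\frac{b_jh_j}{1+\theta b_jh_j}=2\theta_0\,g'(\theta).$$
Differentiating the product $\pi_\theta$ twice gives $|g''|\le\beta^2J^2$ on $[-\theta_0,\theta_0]$. Hence the average of $g'$ over the $2^J$ midpoints is within $\beta^2J^22^{-J}$ of $(g(\theta_0)-g(-\theta_0))/(2\theta_0)$.

A round is a scoring round with probability $1/2$. Averaging over $\omega$ and $y$, and using (3), we get
$$\mathbb E\Big[\sum_{i\in S}\xi_i\,\Big|\,\text{past}\Big]\ \ge\ \mathbb E\Big[\frac{g(\theta_0)-g(-\theta_0)}2\,\Big|\,\text{past}\Big]-\beta^2J^22^{-J}.$$
The expectation on the right equals the left side of (2). The error term is at most $\rho/2$ if $c_0$ is small. Since check rounds have probability $1/2$, whenever (2) applies we have
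$$\mathbb E\Big[\sum_{i\in S}\xi_i\,\Big|\,\text{past}\Big]\ \ge\ \frac\rho2-4\Pr[\text{inaccurate}\mid\text{past}].\tag{5}$$

*The set $S$ cannot absorb this score for long.* Call a round *live* if all earlier rounds were accurate and it starts with $|S\cup([N]\setminus A)|\le\delta N$. Whether a round is live is determined by its past. The live rounds form an initial segment, say of length $\ell$, and at most one of them is inaccurate.

No score ever exceeds $\tau+\beta/R\le(\Gamma+1)\beta\sqrt T/R$. Summing (5) over the live rounds therefore gives
$$\frac\rho2\,\mathbb E\ell-4\ \le\ |S|\,\frac{(\Gamma+1)\beta\sqrt T}R\ \le\ c_0(\Gamma+1)\beta T.$$
Since $T\ge 1/c_0$, for small $c_0$ this implies $\mathbb E\ell\le T/20$. Thus $\Pr[\ell=T]\le1/20$.

Finally, take $c_0\le\delta/2$. If all rounds are accurate, then either $\ell=T$ or the event in (4) occurs. The two probabilities sum to at most $1/10$. ∎

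### 3.2 Proof of Theorem 3.1

Let $\lambda=\lfloor d^\epsilon/2\rfloor$. By Conjecture 2.1 and composition, there is a pseudorandom $G$ with seed length $\lambda$, at least $d^{5C+1}$ outputs, and constant locality $K=K(\epsilon,C)$. Write its $p$th output as $G(z)_p=g_p(z|_{Q_p})$, where $|Q_p|=K$. Set
$$L=2^{K+1},\qquad J=\lfloor d/2\rfloor,\qquad T=\lfloor k/L\rfloor,\qquad \theta_0=\tfrac12,\qquad\delta=2^{-12},\qquad\rho=\tfrac1{16}.$$
Take $c\le1/(32L)$, and let $R\ge1$ be the largest power of two with $RL\alpha\le1/32$. Reserve $T$ disjoint *blocks* of output positions, each of size $dR^4$. There are enough outputs, because $T,R\le d^C$.

Suppose that, for infinitely many $d$, an efficient mechanism is $\alpha$-accurate with $n<c\min\{d/\alpha^2,\sqrt k/\alpha\}$ examples. We have $R\ge1/(64L\alpha)$. So if $c$ is small in terms of $L$ and the constant $c_0$ of Lemma 3.3, then $J,T\ge1/c_0$ and $n\le c_0\min\{N,R\sqrt T\}$ for large $d$.

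**The distribution.** Draw independent uniform seeds $z_1,\dots,z_N$. Individual $i\in I_j$ is represented by
$$x^{(i)}=(e_j,\ z_i,\ 0,\dots,0)\in X_{d,d^\epsilon},$$
where $e_j$ is the $j$th unit vector in $\{0,1\}^J$. Let $P$ be the distribution of $x^{(i)}$ for uniform $i$. The sample is generated by drawing $n$ independent uniform indices. Let $S$ be the set of these indices.

**The analyst.** The analyst plays the tracer. In round $t$ it draws a uniform position $p$ in the $t$th block, sets $y_i=G(z_i)_p$ for all $i$, and draws $\theta$ and $b$ as in the game. It then asks $L$ conjunctions $q_{\sigma,u}$, one for each $\sigma\in\{\pm1\}$ and $u\in\{0,1\}^K$. The conjunction $q_{\sigma,u}$ requires that

- $x_j=0$ for every $j\in[J]$ with $b_j\ne\sigma$, and
- the seed part of $x$ equals $u$ on $Q_p$.

For $i\in I_j$, the point $x^{(i)}$ satisfies exactly one of these conjunctions, the one with $\sigma=b_j$ and $u=z_i|_{Q_p}$. Hence
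$$V:=\frac1N\sum_j b_j\sum_{i\in I_j}y_i=\sum_{\sigma,u}\sigma\,g_p(u)\,q_{\sigma,u}(P).$$
Let $v$ be the last sum with each $q_{\sigma,u}(P)$ replaced by the mechanism's answer. The analyst uses $a=\operatorname{clip}(Rv)$ as the opponent's reply.

Call the round accurate if $|v-V|\le L\alpha$, and let $E$ be the event that all rounds are accurate. The analyst asks at most $k$ queries. The mechanism's guarantee holds for every choice of the seeds, so $\Pr[E]\ge2/3$.

**The ideal experiment.** The mechanism receives only the seeds of individuals in $S$. The analyst uses the seeds only through the strings $G(z_i)$, and so does the definition of $V$. Consider the *ideal experiment*, in which the strings $G(z_i)$ with $i\notin S$ are replaced by independent uniform strings.

The whole interaction, including the test for $E$, is computed by a circuit of size $\operatorname{poly}(d)=\operatorname{poly}(\lambda)$. A hybrid argument over at most $N$ strings shows that, in the ideal experiment,
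$$\Pr[E]\ge2/3-o(1).\tag{6}$$

The mechanism knows the seeds in $S$, so we cannot replace their strings. We need only one property of them. Call these seeds *good* if, for all distinct $i,i'\in S$ and every block, the average of $G(z_i)_pG(z_{i'})_p$ over the block is at most $1/R^2$ in absolute value. For uniform strings, Hoeffding's inequality shows that this property fails with probability at most $2n^2Te^{-d/2}$. The property can be tested efficiently from the strings, so by pseudorandomness the seeds are good with probability $1-o(1)$.

Fix $S$, good seeds for $S$, and the coins of the mechanism. The ideal experiment is now an instance of the tracing game with $\omega=p$. Indeed, the signs outside $S$ come from a block that was not read before, and the queries of a round depend only on $p$ and $b$.

Moreover, given the past, $|\mathbb E\,y_iy_{i'}|\le1/R^2$ for all $i\ne i'$. So every subset $F$ of a cell that is determined by the past satisfies
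$$\mathbb E\Big[\Big(\sum_{i\in F}y_i\Big)^2\,\Big|\,\text{past}\Big]\le|F|+\frac{|F|^2}{R^2}\le2|F|.\tag{7}$$

**Verifying (2).** Condition on a past in which $B=S\cup([N]\setminus A)$ has size at most $\delta N$, and on the round being a check round. Define
$$U_j=\frac1R\sum_{i\in I_j}y_i,\qquad U'_j=\frac1R\sum_{i\in A\cap I_j}y_i,\qquad\kappa=\frac1J\sum_jh_jU_j,$$
so that $h_j=\operatorname{clip}(U'_j)$. By (7), $\mathbb EU_j^2\le2$. Since $|h_j|\le1$, also $\mathbb E\kappa^2\le2$.

We claim that $\mathbb E\kappa\ge1/2$. Let $U_j^*$ be obtained from $U_j$ by replacing the signs in $B$ with new independent uniform signs. Then $U_j^*$ is a normalized sum of $R^2$ independent uniform signs. Its second moment is $1$, and its fourth moment is at most $3$.

Every real $x$ satisfies $x\operatorname{clip}(x)\ge x^2-\frac4{27}x^4$. This is clear for $|x|\le1$, and for $|x|>1$ it follows from $(|x|-1)/|x|^3\le4/27$. Therefore
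$$\mathbb E\big[U_j^*\operatorname{clip}(U_j^*)\big]\ge\frac59.$$

Each of $R(U_j-U_j^*)$ and $R(U_j'-U_j^*)$ is a sum of the $y_i$ over a subset of $B\cap I_j$, minus the sum of the new signs in $B\cap I_j$. By (7), each has second moment at most $3|B\cap I_j|$. Thus
$$\frac1J\sum_j\mathbb E(U_j-U_j^*)^2\le3\delta,\qquad\frac1J\sum_j\mathbb E(U'_j-U_j^*)^2\le3\delta.$$
We also have
$$\big|h_jU_j-U_j^*\operatorname{clip}(U_j^*)\big|\le|U_j-U_j^*|+|U_j'-U_j^*|\,|U_j^*|.$$
By Cauchy–Schwarz, $\mathbb E\kappa\ge5/9-2\sqrt{3\delta}\ge1/2$, as claimed.

Now let
$$W=\operatorname{sign}(\theta)\,RV=\frac{\operatorname{sign}(\theta)}J\sum_jb_jU_j.$$
Given $y$ and $\theta=\pm\frac12$, the variable $W$ has mean $\kappa/2$ and variance at most $J^{-2}\sum_jU_j^2$. Hence $\mathbb EW\ge1/4$ and $\mathbb EW^2\le1/2+2/J$. Since $\operatorname{clip}(x)\ge x-x^2/4$ for all $x$,
$$\mathbb E\operatorname{clip}(W)\ge\frac18-\frac1{2J}.$$

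In an accurate round, $|a\operatorname{sign}(\theta)-\operatorname{clip}(W)|\le RL\alpha\le1/32$. In any round, this difference is at most $2$. So for $J\ge16$, inequality (2) holds with $\rho=1/16$.

Lemma 3.3 now shows that $\Pr[E]\le1/10+o(1)$ in the ideal experiment. This contradicts (6). ∎

**Remark 3.4.** Locality was used only to express $V$ by conjunctions. With any efficiently computable generator, the analyst can instead ask the single query $(e_j,z,0,\dots,0)\mapsto\mathbf 1[b_j=G(z)_p]$, whose population value is $(1+V)/2$. For large $d$ there are at most $2^d$ such queries. So one-way functions secure against circuits already give the bound of Theorem 3.1 for some efficiently computable class of VC dimension at most $d$.

## 4 Upper bounds

The upper bounds in the introduction are known. We state them in our setting. They also apply to the classification errors of halfspaces on labeled data.

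**Theorem 4.1.** Each of the following sample sizes suffices for $\alpha$-accuracy on $k$ halfspaces over $X_{d,s}$.

- $O(d/\alpha^2)$, efficiently. This is uniform convergence for a class of VC dimension at most $d+1$ (Talagrand, 1994).
- $(\sqrt k/\alpha^2)\cdot\operatorname{polylog}(k/\alpha)$, efficiently (Bassily et al., 2016). For constant $\alpha$, $O(\sqrt k)$ suffices (Dagan and Kur, 2022).
- $(\sqrt{\log|X_{d,s}|}\,\log k/\alpha^3)\cdot\operatorname{polylog}(1/\alpha)$, in time $\operatorname{poly}(n,|X_{d,s}|)$ per query (Bassily et al., 2016, using the mechanism of Hardt and Rothblum, 2010).

The first bound matches Theorem 3.1 when $k\ge d^2/\alpha^2$. For constant $\alpha$, the better of the first two matches Theorems 3.1 and 3.2.

Since $|X_{d,s}|\le(d+1)^s$, the third bound shows that our lower bounds are computational. For example, take $k=d^2$, $s=d^\epsilon$ and a small constant $\alpha$. Then $\tilde O(d^{\epsilon/2})$ examples suffice with unbounded time, while efficient mechanisms need $\Theta(d)$.

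## 5 Discussion

Under a standard assumption, $O(d^2/\alpha^2)$ adaptive queries make the sample size of uniform convergence necessary for efficiently evaluating halfspaces. Neither sparsity of the data nor restricting the models to conjunctions avoids this. An efficient mechanism that does better must rely on something else, such as a restriction on the analyst or on the distribution.

**Open questions.** The dependence on $\alpha$ for $k\ll d^2/\alpha^2$ is not determined here. Our analyst also knows the seeds that define the distribution. It would be interesting to prove the bound $\Omega(d/\alpha^2)$ in the balanced model of Nissim et al. (2023), where the analyst has no such knowledge.

## References

- B. Applebaum and S. Lovett. Algebraic attacks against random local functions and their countermeasures. *SIAM J. Comput.*, 2018.
- B. Applebaum and P. Raykov. Fast pseudorandom functions based on expander graphs. *TCC*, 2016.
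- R. Bassily, K. Nissim, A. Smith, T. Steinke, U. Stemmer and J. Ullman. Algorithmic stability for adaptive data analysis. *STOC*, 2016.
- M. Bun, J. Ullman and S. Vadhan. Fingerprinting codes and the price of approximate differential privacy. *STOC*, 2014.
- E. Cohen, H. Kaplan, Y. Mansour, S. Sapir, U. Stemmer and E. Tsfadia. Is randomness necessary for adaptive data analysis? arXiv:2607.07085, 2026.
- Y. Dagan and G. Kur. A bounded-noise mechanism for differential privacy. *COLT*, 2022.
- A. Daniely. Complexity theoretic limitations on learning halfspaces. *STOC*, 2016.
- A. Daniely, N. Linial and S. Shalev-Shwartz. More data speeds up training time in learning halfspaces over sparse vectors. *NIPS*, 2013.
- A. Daniely and G. Vardi. From local pseudorandom generators to hardness of learning. *COLT*, 2021.
- C. Dwork, V. Feldman, M. Hardt, T. Pitassi, O. Reingold and A. Roth. Preserving statistical validity in adaptive data analysis. *STOC*, 2015.
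- A. Fiat and T. Tassa. Dynamic traitor tracing. *J. Cryptology*, 2001.
- O. Goldreich. Candidate one-way functions based on expander graphs. *ECCC*, 2000.
- M. Hardt and G. Rothblum. A multiplicative weights mechanism for privacy-preserving data analysis. *FOCS*, 2010.
- M. Hardt and J. Ullman. Preventing false discovery in interactive data analysis is hard. *FOCS*, 2014.
- A. Jain, H. Lin and A. Sahai. Indistinguishability obfuscation from well-founded assumptions. *STOC*, 2021.
- X. Lyu and K. Talwar. Fingerprinting codes meet geometry: improved lower bounds for private query release and adaptive data analysis. *STOC*, 2025.
- K. Nissim, U. Stemmer and E. Tsfadia. Adaptive data analysis in a balanced adversarial model. *NeurIPS*, 2023.
- T. Steinke and J. Ullman. Interactive fingerprinting codes and the hardness of preventing false discovery. *COLT*, 2015.
- M. Talagrand. Sharper bounds for Gaussian and empirical processes. *Ann. Probab.*, 1994.
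- G. Tardos. Optimal probabilistic fingerprint codes. *J. ACM*, 2008.
- J. Ullman. Answering $n^{2+o(1)}$ counting queries with differential privacy is hard. *STOC*, 2013.

## A Proof of Theorem 3.2

When $\alpha$ is close to $1/2$, we cannot afford to add the errors of several answers. Each round must use a single halfspace. We play the tracing game with $R=1$, so that cells are individuals, and with $N=J=\lfloor d/2\rfloor$ and $T=\min\{k,d^2\}$.

Write $\alpha=1/2-\zeta$. Choose a dyadic $\theta_0\in[1-\zeta/4,1)$ and an integer $r$ with $2^{-r}\le\zeta/16$. Set
$$\delta=\frac\zeta4,\qquad\rho=\frac12,\qquad\eta=\frac{\zeta}{8(r+1)}.$$
Suppose that, for infinitely many $d$, an efficient mechanism is $\alpha$-accurate with $n<c\min\{d,\sqrt k\}$ examples. For small $c$ and large $d$, the size conditions of Lemma 3.3 hold.

**Linearizing the predicate.** We interpolate on the typical Hamming weights, following Daniely (2016). The predicate $\text{XOR-MAJ}_K$ depends only on the Hamming weights of the two parts of its input. By Chebyshev's inequality, on a uniform input both weights are within $\sqrt{K/\eta}$ of their means, except with probability at most $\eta$. Interpolating on this grid of weights gives a polynomial of degree at most $D=\lceil4\sqrt{K/\eta}\rceil$. It equals the $\pm1$-valued predicate on at least a $1-\eta$ fraction of the inputs.

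Choose $K$ as in Conjecture 2.2, large enough that $\gamma K\epsilon/(2D)>3$. Let $\lambda=\lfloor d^{\epsilon/(2D)}\rfloor$. For large $d$, the generator $G$ has at least $(r+1)T$ outputs. Assign $r+1$ new outputs to each round.

Let $\Phi(z)$ list the multilinear monomials of degree at most $D$ in $z\in\{0,1\}^\lambda$. Its length is at most $(\lambda+1)^D\le d^\epsilon/2$. Draw independent uniform seeds $z_1,\dots,z_N$, and let $P$ be uniform on the points
$$x^{(i)}=(e_i,\ \Phi(z_i),\ 0,\dots,0)\in X_{d,d^\epsilon}.$$
As before, $S$ is the set of sampled indices.

**The analyst.** In round $t$, read the $r+1$ assigned outputs of $G(z_i)$ as a sign $y_i$ and an integer $u_i\in\{0,\dots,2^r-1\}$. The number $2u_i+(1+y_i)/2$ is an affine function of these outputs. Replace each output by its approximating polynomial. This gives a linear function $\psi_t$, the same for all $i$, such that
$$\psi_t(\Phi(z_i))=2u_i+\frac{1+y_i}2\tag{8}$$
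with probability at least $1-(r+1)\eta$ over $z_i$.

After drawing $\theta$ and $b$ as in the game, the analyst sets
$$\bar u_i=\big(u_i+\mathbf 1[b_i=-1\text{ and }y_i=1]\big)\bmod 2^r .$$
Writing $x'$ for the monomial part of $x$, it asks the halfspace
$$q(x)=\mathbf 1\Big[\psi_t(x')-\sum_{i=1}^N\big(2\bar u_i+b_i/2\big)x_i>0\Big].$$

Call $i$ *exceptional* in round $t$ if (8) fails or $u_i=2^r-1$. If $i$ is not exceptional, checking the four values of $(b_i,y_i)$ shows that the linear form above equals $b_iy_i/2$ at $x^{(i)}$. In that case $2q(x^{(i)})-1=b_iy_i$.

Whether $i$ is exceptional in round $t$ depends only on $z_i$ and $t$. By pseudorandomness, its probability is at most $(r+1)\eta+2^{-r}+o(1)\le\zeta/4$. The seeds are independent. By Hoeffding's inequality and a union bound, with probability $1-o(1)$ every round has at most $\zeta N/2$ exceptional individuals. In that case, in every round,
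$$|2q(P)-1-V|\le\zeta,\qquad\text{where } V=\frac1N\sum_ib_iy_i.$$

Let $v$ be twice the mechanism's answer minus one, and let the reply be $a=\operatorname{sign}(v)$. Call the round accurate if $|v-V|\le1-\zeta$. Since $2\alpha+\zeta=1-\zeta$, all rounds are accurate with probability at least $2/3-o(1)$.

**The ideal experiment.** Replace $G(z_i)$ by a uniform string for every $i\notin S$. The queries and the test for accuracy use these seeds only through their strings. So, as in Section 3.2, all rounds remain accurate with probability at least $2/3-o(1)$.

Fix $S$, its seeds and the coins of the mechanism. For $i\notin S$, the integer $u_i$ is now uniform and is used only to form $\bar u_i$. Thus $(\bar u_i)_{i\notin S}$ is uniform and independent of the past and of $(y,\theta,b)$. We may therefore draw it at the start of the round, as the side message $\omega$. For $i\in S$, the value $\bar u_i$ is determined by $t$ and $b_i$. So the query of each round is a function of $(\omega,b)$, and we have an instance of the tracing game.

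It remains to verify (2). Consider a check round that starts with $|A|\ge(1-\delta)N$. Given $y$ and $\theta$, the products $b_iy_i$ are independent. They have mean $\theta$ for $i\in A$ and mean $0$ otherwise. Hence $\operatorname{sign}(\theta)V$ has mean at least $\theta_0(1-\delta)\ge1-\zeta/2$ and variance at most $1/N$. By Chebyshev's inequality, it exceeds $1-\zeta$ except with probability at most $4/(\zeta^2N)$.

When it exceeds $1-\zeta$ and the round is accurate, we have $a=\operatorname{sign}(\theta)$. Therefore
$$\mathbb E[a\operatorname{sign}(\theta)\mid\text{past, check}]\ge1-\frac8{\zeta^2N}-2\Pr[\text{inaccurate}\mid\text{past, check}].$$
For large $d$ this gives (2) with $\rho=1/2$. By Lemma 3.3, all rounds are accurate with probability at most $1/10$, a contradiction. ∎
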